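\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\def\tA{\mathcal{A}}\def\tB{\mathcal{B}}\def\tF{\mathcal{F}}\def\tG{\mathcal{G}}
\def\tS{\mathcal{S}}\def\tU{\mathcal{U}}\def\tY{\mathcal{Y}}
\def\E{\mathbb{E}}\def\pE{\widetilde{\mathbb{E}}}\def\R{\mathbb{R}}
\def\bbeta{\bm{\beta}}\def\hbeta{\hat{\bm{\beta}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\df}{df}

\begin{document}

\title{\bf Polynomial-time regression on an unknown, separated set of collinear variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse partial least squares is meant to ignore irrelevant variables while profiting from collinearity among the relevant ones. The theory of \cite{park} assumes a bounded condition number, and its rate counts every active variable. We show that, for prediction, both restrictions can be removed when the active and inactive variables are separated. For any fixed design and a scalar response with Gaussian noise of known variance $\sigma^2$, one semidefinite program attains the standard risk bound of ridge regression on every subset $\tA$ of the $p$ variables, up to a factor of order $\log p/(1-\rho^2)$ and an additive term of order $\sigma^2/n$. Here $\rho$ is the largest ridge-regularized canonical correlation between $\tA$ and its complement. The bound depends on the effective dimension of $\tA$ rather than its size, and it allows any collinearity within $\tA$ and within its complement. It extends to Gaussian covariates with known covariance and $n\ll p$, with the response variance in place of $\sigma^2$. For Gaussian covariates with unknown nonsingular covariance, a second polynomial-time algorithm has error $O(\sigma^2s^4\Delta^3\log p/n)$ once $n\gtrsim s^7\Delta^3\log p$. It is given $\sigma$, a bound $s$ on the size of the active set, and a bound $\Delta$ on its generalized variance inflation factor. All results apply fiber by fiber to tensor responses.
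\end{abstract}

\section{Introduction}

Genomic and imaging studies record covariates in large correlated families. Methylation levels at neighboring loci, or expression levels within a pathway, can be nearly linear functions of one another. Only some families bear on the response, which may itself be an array, and the families are seldom known in advance.

Variable selection removes the cost of the irrelevant families. Ridge regression and Partial Least Squares (PLS) reduce the cost of a relevant family from its size to its effective dimension. Sparse PLS \citep{chun} and its tensor extension SHOPS \citep{park} were designed to deliver both savings, but the available theory does not reflect this aim. Assumption 1(e) of \cite{park} bounds the condition number of the covariance, and their rate grows with the number of active variables. Their Theorem 2 does contain a suggestive hypothesis, called identifiability, which limits only the covariance \emph{between} active and inactive variables. We ask whether a hypothesis of this kind suffices by itself.

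The obstacle is computational. With $s$ active variables, exhaustive search has prediction error of order $\sigma^2s\log p/n$ on every design \citep{foster,rwy11}, whereas the standard guarantee for the Lasso needs a restricted eigenvalue condition \citep{brt}. Under complexity assumptions, efficient methods with sparse output must depend on conditioning \citep{zwj14,lin}. Convex coordinate-separable penalties can be stuck at the rate $n^{-1/2}$ even on block diagonal designs \citep{zwj17}. Efficient methods are known for covariances of small treewidth, with few outlying eigenvalues, or admitting a good diagonal rescaling \citep{kkmr21,kkmr23,kkmr24}, and for covariates that form weakly correlated clusters \citep{buhlmann}. Rates in terms of effective dimension are available when the groups are known \citep{ky}. Without known groups, the trace Lasso \citep{grave} and subset selection with ridge shrinkage \citep{mazumder,cifuentes} pursue the same goal. To our knowledge, none of these works gives a polynomial-time guarantee that assumes only a fixed angle between the active and inactive variables.

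We make three contributions, all for Gaussian noise and prediction loss.
\textbf{1)} We introduce a semidefinite version of the nonnegative garrote, and show that it competes with all $2^p$ ways of deleting coordinates from a pilot estimate, at an explicit price (Theorem~\ref{thm1}). For known $\sigma$, this extends the keep-or-kill oracle inequality of \cite{dj}, up to a constant, from orthogonal designs to all designs of full column rank.
\textbf{2)} With a ridge pilot, the estimator matches the standard bound for ridge regression on any subset, up to a logarithm and the factor $(1-\rho^2)^{-1}$ (Theorem~\ref{thm2}). The subset need not be small. The result covers fixed designs with known $\sigma$. It also covers Gaussian designs with known covariance, where the response variance replaces $\sigma^2$.
\textbf{3)} For Gaussian designs with unknown covariance, we give an algorithm whose sample size is logarithmic in $p$ and polynomial in given bounds on the size and the generalized variance inflation factor of the active set (Theorem~\ref{thm3}). The condition number does not enter.

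Section~\ref{sec:model} sets up the model, and Sections~\ref{sec:garrote} and~\ref{sec:unknown} present the two estimators. Section~\ref{sec:practical} treats tuning and computation. The proofs are in the supplementary section.

\section{Tensor response regression with collinear covariates}\label{sec:model}

\subsection{Notation and preliminaries}

We write $[p]=\{1,\dots,p\}$ and $\norm{\bm v}_M^2=\bm v^TM\bm v$, and $\preceq$ is the positive semidefinite order. The entrywise product is $\odot$. By the Schur product theorem, $M\odot N$ is monotone in each positive semidefinite argument. For $\tA\subset[p]$, the indicator vector is $\bm 1_\tA$, and $P_\tA=\diag(\bm 1_\tA)$. The letter $C$ denotes absolute constants that may change from line to line.

For $\Omega\succ0$, the \emph{canonical correlations} of $\tA$ are the singular values $1>\rho_1\ge\rho_2\ge\cdots$ of
\begin{equation}\label{eq:R}
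R=\Omega_{\tA\tA}^{-1/2}\,\Omega_{\tA\tA^c}\,\Omega_{\tA^c\tA^c}^{-1/2},
\end{equation}
padded with zeros to $|\tA|$ values. We set $\rho_1=0$ if $\tA$ or $\tA^c$ is empty.

\subsection{Tensor response model and measures of separation}\label{sec:sep}

We observe $X\in\R^{n\times p}$ and $\tY\in\R^{n\times d_2\times d_3}$ from the model
\[
\tY=\tB\times_1X+\sigma\tF,\qquad \tB\in\R^{p\times d_2\times d_3}.
\]
Thus each of the $m=d_2d_3$ response fibers $\bm y=\tY_{[\,,j,k]}$ equals $X\bbeta$ plus noise, where $\bbeta=\tB_{[\,,j,k]}$. A scalar response corresponds to $m=1$. We put $L=\log(2pm)$.

\begin{assumption}\label{asm1}
The entries of $\tF$ are i.i.d.\ $N(0,1)$ and independent of $X$, and $\sigma>0$. The design is either \textbf{(a)} fixed, in which case $\Sigma=X^TX/n$, or \textbf{(b)} Gaussian, with an even number of i.i.d.\ $N(0,\Sigma)$ rows. The diagonal of $\Sigma$ is positive, and the ridge parameter $t\ge0$ satisfies $\Sigma_t=\Sigma+tI\succ0$.
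\end{assumption}

The loss of a fiber estimate is $\norm{\hbeta-\bbeta}_\Sigma^2$, and $\norm{\hat\tB-\tB}_\Sigma^2$ is the sum over fibers. Let $\rho_j$ be the canonical correlations of $\tA$ for $\Omega=\Sigma_t$, and define
\begin{align*}
a_t(\tA)&=(1-\rho_1^2)^{-1},&
\Delta_t(\tA)&=\textstyle\prod_j(1-\rho_j^2)^{-1},\\
\df_t(\tA)&=\tr\{\Sigma_{\tA\tA}(\Sigma_{\tA\tA}+tI)^{-1}\},&
V_t(\tA)&=\tr\{\Sigma_{\tA\tA}(\Sigma_t^{-1})_{\tA\tA}\}.
\end{align*}
The first two quantities measure separation and are nonincreasing in $t$. At $t=0$ they are unchanged by invertible linear transformations within $\tA$ or within $\tA^c$, so they place no limit on collinearity inside either set. The quantity $\Delta_0$ is the generalized variance inflation factor of \cite{fox}. The quantity $\df_t$ is the effective dimension. Lemma~\ref{lem:schur} below gives
\begin{equation}\label{eq:V}
\df_t(\tA)\le V_t(\tA)\le a_t(\tA)\df_t(\tA).
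\end{equation}

Our benchmark is an analyst who is told $\tA$ and fits ridge regression to those variables. For a fixed design, the standard bound on that analyst's risk is
\begin{equation}\label{eq:ridge}
\min_{\mathrm{supp}(\bm b)\subset\tA}\ell(\bm b)+\frac{\sigma^2\df_t(\tA)}{n},
\qquad\text{where }\ \ell(\bm b)=\norm{\bm b-\bbeta}_\Sigma^2+t\norm{\bm b}_2^2 .
\end{equation}

The covariances of \cite{park} are separated in both senses. Their spiked model gives $\Sigma\succeq\sigma_1^2I$. Their identifiability condition gives $\norm{\Sigma_{\tA\tA^c}}_F\le\gamma\sigma_1^2$ for the active set, with $\gamma=C_0\sqrt{\log p}$. The block diagonal part of $\Sigma$ is therefore at most $(1+\gamma)\Sigma$, and $\sum_j\rho_j^2\le1/4$ when $t=2\gamma\sigma_1^2$. By Lemma~\ref{lem:schur},
\begin{equation}\label{eq:pk}
a_0(\tA)\le1+\gamma,\qquad \Delta_{2\gamma\sigma_1^2}(\tA)\le4/3 .
\end{equation}
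Neither bound involves the number or the size of the spikes.

\section{Semidefinite garrote}\label{sec:garrote}

\subsection{Implementation of the semidefinite garrote}

The garrote of \cite{breiman} multiplies each coordinate of a pilot estimate by a nonnegative weight, and \cite{yuanlin} considered ridge pilots. Algorithm~\ref{alg1} starts from weights in $\{0,1\}$ and applies the semidefinite lifting of \cite{shor}. For fixed designs, it splits the response by adding and subtracting noise, as in \cite{rasines}.

The new ingredient is the penalty matrix
\[
\Lambda=\Sigma\odot\Sigma_t^{-1},\qquad\text{for which}\quad \bm 1_\tA^T\Lambda\bm 1_\tA=V_t(\tA).
\]
At $t=0$ this matrix is known in control theory as the relative gain array \citep{bristol}. It charges heavily for cutting through a near linear dependence, but charges only about the effective dimension for keeping a separated set whole. If $\Sigma$ is diagonal and $t=0$, then $\Lambda=I$, and the program is the usual garrote with weights in $[0,1]$.

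\begin{algorithm}[ht]\small
\caption{Semidefinite garrote for one response fiber}\label{alg1}
\begin{algorithmic}
\Require $X$, $\bm y$, $t$, and either $\sigma$ (fixed design) or $\Sigma$ (Gaussian design).
\State 1a. Fixed design: draw $\bm\eta\sim N(0,\sigma^2I_n)$. Set $\bm g_1=X^T(\bm y+\bm\eta)/n$, $\bm g_2=X^T(\bm y-\bm\eta)/n$ and $\tau^2=2\sigma^2/n$.
\State 1b. Gaussian design: split the rows into halves $(X_r,\bm y_r)$, $r=1,2$. Set $\hat v=\min_r2\norm{\bm y_r}_2^2/n$, $\bm g_r=\hat vX_r^T\bm y_r/\norm{\bm y_r}_2^2$ and $\tau^2=2\hat v/n$.
\State 2. Compute the pilot $\bm u=\Sigma_t^{-1}\bm g_1$.
\State 3. With $U=\diag(\bm u)$, $H=U\Sigma_tU$ and $\lambda=512\tau^2L$, let $(\hat{\bm c},\hat W)$ solve
\[
\min_{\bm c,W}\ \tr\{(H+\lambda\Lambda)W\}-2\bm g_2^TU\bm c
\quad\text{subject to}\quad W\succeq\bm c\bm c^T,\quad W_{ii}=c_i\ \ (i\in[p]).
\]
\State \textbf{Return} $\hbeta=U\hat{\bm c}$.
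\end{algorithmic}
\end{algorithm}

\subsection{Risk bounds for the semidefinite garrote}

The analysis has three steps and takes no union bound over subsets. \textbf{Step 1:} The constraint $W_{ii}=c_i$ turns the noise term, which is linear in $\bm c$, into a quadratic form with a random diagonal matrix. \textbf{Step 2:} That matrix is dominated by a combination of $H$ and $\Lambda$, because $\Lambda$ bounds its matrix variance relative to $H$. \textbf{Step 3:} The loss absorbs the $H$ part, and the penalty absorbs the $\Lambda$ part. The argument applies to any pilot.

\begin{thm}\label{thm1}
Let $\Sigma\succeq0$ have positive diagonal, with $\Sigma_t\succ0$. Fix any $\bm u,\bbeta\in\R^p$ and $\tau>0$, and let $\bm g_2$ be Gaussian with mean $\Sigma\bbeta$ and covariance at most $\tau^2\Sigma$. Then the estimate $\hbeta=U\hat{\bm c}$ from step 3 of Algorithm~\ref{alg1} satisfies
\[
\E\,\ell(\hbeta)\le\min_{\tA\subset[p]}\big\{3\,\ell(P_\tA\bm u)+C\tau^2L\,V_t(\tA)\big\}+4\tau^2/m .
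\]
\end{thm}

Inserting the ridge pilot gives our main result.

\begin{thm}\label{thm2}
Let Assumption~\ref{asm1} hold. For every $\bbeta\in\R^p$, every $\tA\subset[p]$ and every $\bm b$ supported in $\tA$, Algorithm~\ref{alg1} satisfies the following bounds.

\noindent\textbf{(i)} For a fixed design with known $\sigma$,
\[
\E\norm{\hbeta-\bbeta}_\Sigma^2\le12\,a_t(\tA)\,\ell(\bm b)+\frac{C\sigma^2}{n}\Big\{L\,V_t(\tA)+\frac1m\Big\}.
\]
\textbf{(ii)} For a Gaussian design with known $\Sigma$, and with $v=\sigma^2+\norm{\bbeta}_\Sigma^2$,
\[
\E\norm{\hbeta-\bbeta}_\Sigma^2\le C\,a_t(\tA)\,\ell(\bm b)+\frac{Cv}{n}\Big\{L\,V_t(\tA)+\frac1m\Big\}+\frac{C\norm{\bbeta}_\Sigma^2}{n}.
\]
\end{thm}

By \eqref{eq:V}, the bound in (i) is at most $CL\,a_t(\tA)$ times the benchmark \eqref{eq:ridge}, plus $C\sigma^2/(nm)$. The algorithm is told neither $\tA$, nor its size, nor its canonical correlations. Part (ii) imposes no relation between $n$ and $p$, and the number of active variables may exceed $n$.

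\begin{cor}\label{cor1}
Let Assumption~\ref{asm1} hold with a fixed design and known $\sigma$.

\noindent\textbf{(a)} If $X$ has full column rank and $t=0$, then, with $\hbeta_{OLS}$ the least squares estimate,
\[
\E\norm{\hbeta-\bbeta}_\Sigma^2\le CL\min_\tA\E\norm{P_\tA\hbeta_{OLS}-\bbeta}_\Sigma^2+\frac{C\sigma^2}{nm}.
\]
In particular, if $\bbeta$ is supported in a set of size $s\ge1$ with canonical correlations $\rho_j$, the risk is at most $C\sigma^2Ln^{-1}\sum_{j=1}^s(1-\rho_j^2)^{-1}$.

\noindent\textbf{(b)} Let $\bbeta$ be supported in $\tA$, with $\norm{\bbeta}_2\le1$ and $\sigma^2L\le n$. Suppose that the $j$th largest eigenvalue of $\Sigma_{\tA\tA}$ is at most $j^{-2\alpha}$ for all $j$, where $\alpha>1/2$. For $t=(\sigma^2L/n)^{2\alpha/(2\alpha+1)}$, the risk is at most $C_\alpha\,a_t(\tA)\,t$, whatever the size of $\tA$.

\noindent\textbf{(c)} Let $\tB$ be supported in $\tA_1\times\tA_2\times\tA_3$, with $|\tA_2|=s_2$ and $|\tA_3|=s_3$. Applying Algorithm~\ref{alg1} to every fiber gives
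\[
\E\norm{\hat\tB-\tB}_\Sigma^2\le C\,a_t(\tA_1)\Big\{t\norm{\tB}_F^2+\frac{\sigma^2\df_t(\tA_1)\,s_2s_3\,L}{n}\Big\}+\frac{C\sigma^2}{n}.
\]
\end{cor}

For a scalar response with $\rho_1$ bounded away from one, part (a) gives the rate $\sigma^2s\log p/n$. This is minimax over such designs when $s\le p^{1-\epsilon}$ for a fixed $\epsilon>0$, because orthogonal designs already force $\sigma^2s\log(p/s)/n$ \citep{rwy11}. Part (b) shows that collinearity among the active variables lowers the risk, even though they must first be found among the others. Part (c) combines both effects with denoising of the response. It needs no spiked covariance, eigenvector condition, orthogonal decomposability or minimal signal strength.

\section{Regression with unknown covariance}\label{sec:unknown}

When $p\gg n$, the inactive columns typically span $\R^n$. The sample value of $a_t$ is then large for small $t$, even if the population is well separated. Theorem~\ref{thm2}(ii) avoids this problem by using $\Sigma$. We now do without $\Sigma$, under a stronger form of separation.

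\begin{condition}\label{cdtn1}
We have $\Sigma\succ0$. A set $\tA$ contains the supports of all coefficient fibers and satisfies $|\tA|\le s$ and $\Delta_t(\tA)\le\Delta$. The integer $s\ge1$ and the numbers $\Delta$, $t$ and $\sigma$ are known.
\end{condition}

For example, suppose the active and inactive variables share $h$ latent factors, so that $\Sigma_{\tA\tA^c}$ has rank $h$. Then $\Delta_0(\tA)\le(1-\rho_1^2)^{-h}$, with no restriction on either diagonal block.

\subsection{Implementation of the grouping algorithm}

Algorithm~\ref{alg2} groups the variables, whitens each group and runs the Lasso. This outline follows \cite{buhlmann}, who merge groups with large canonical correlation. That rule could join an active group to an inactive one here. We instead search for a near linear dependence and merge only across a large minimum cut. The cut function is
\[
\phi_\tU(\tS)=\log\det\hat\Omega_{\tS\tS}+\log\det\hat\Omega_{\tU\setminus\tS,\,\tU\setminus\tS}-\log\det\hat\Omega_{\tU\tU},\qquad \tS\subset\tU,
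\]
where $\hat\Omega$ is a sample covariance matrix. It is twice a Gaussian mutual information, so it is symmetric and submodular. \cite{nb} minimized such functions to learn graphical models.

The search uses orthogonal matching pursuit (OMP). Each OMP step selects the unit vector most correlated with the current residual, then projects the target off the span of all selected vectors.

\begin{algorithm}[ht]\small
\caption{Grouping by minimum cuts, followed by the Lasso}\label{alg2}
\begin{algorithmic}
\Require $X$, $\tY$, $s$, $\Delta$, $t$, $\sigma$, and $\delta\in(0,1)$.
\State \textbf{Initialize} $D=3\Delta$, $J=\lceil8s^4D^2\rceil$, $L_\delta=L+\log(1/\delta)$, and singleton groups. Split the rows into halves $X_1,X_2$. Add i.i.d.\ $N(0,t)$ noise to the entries of $X_1$ to get $\tilde X_1$, and set $\hat\Omega=2\tilde X_1^T\tilde X_1/n$.
\State 1. Discard all groups with more than $s$ variables. The \emph{atoms} of a remaining group $\tG$ are the columns of $\hat\Omega_{\tG\tG}^{-1/2}$, extended by zeros to $\R^p$.
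\State 2. For each atom $\bm\psi$, with group $\tG$, approximate $\bm\psi$ by the other atoms using $J$ steps of OMP in $\norm{\cdot}_{\hat\Omega}$. Stop early if the residual is orthogonal to all of them. Let $\tU$ be the union of $\tG$ and the groups of the selected atoms.
\State 3. If some $\bm\psi$ and some $i\in\tU\setminus\tG$ satisfy $\min\{\phi_\tU(\tS):i\in\tS\subset\tU\setminus\tG\}>\log D$, merge $\tG$ with the group of $i$ and go to step 1.
\State 4. Collect the atoms in a matrix $\Psi$, and set $Z=X_2\Psi$ and $\mu=14\sigma\sqrt{L_\delta/n}$. For each response fiber, with second half $\bm y_2$, let $\hat{\bm\theta}$ minimize $(2/n)\norm{\bm y_2-Z\bm\theta}_2^2+2\mu\norm{\bm\theta}_1$.
\State \textbf{Return} $\hbeta=\Psi\hat{\bm\theta}$ for each fiber.
\end{algorithmic}
\end{algorithm}

\subsection{Risk bound for the grouping algorithm}

The proof again has three steps. \textbf{Step 1:} The active set always defines a small cut, so no merge crosses it. \textbf{Step 2:} When no merge remains, the small cuts can be uncrossed, which forces the active atoms to be well conditioned. \textbf{Step 3:} The whitened design then meets the compatibility condition of the Lasso.

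\begin{thm}\label{thm3}
Let Assumption~\ref{asm1} hold with a Gaussian design, let Condition~\ref{cdtn1} hold, and put $\omega=1+t/\lambda_{\min}(\Sigma)$. Suppose that $n\ge Cs^7\Delta^3\omega L_\delta$. With probability at least $1-\delta$, Algorithm~\ref{alg2} estimates every zero fiber by zero, and every fiber satisfies
\[
\norm{\hbeta-\bbeta}_\Sigma^2\le\frac{C\sigma^2s^4\Delta^3\omega L_\delta}{n}.
\]
\end{thm}

At $t=0$ we have $\omega=1$, and no eigenvalue of $\Sigma$ appears. By \eqref{eq:pk}, the choice $t=2\gamma\sigma_1^2$ covers the covariances of \cite{park} with $\Delta=4/3$ and $\omega\le1+2\gamma$, even after their bound on the spikes is removed. We have not optimized the exponents. There is low-degree evidence that efficient methods need about $s^2$ observations when the covariance is unknown \citep{kkmr24,buhai}.

\section{Practical considerations for tuning and computation}\label{sec:practical}

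\subsection{Choice of the ridge parameter $t$}

For a fixed design, $t$ can be chosen from a finite grid $T$. Draw $\bm\eta_1,\bm\eta_2,\bm\eta_3$ independently from $N(0,3\sigma^2I_n)$, with average $\bar{\bm\eta}$. The copies $\bm y+\bm\eta_r-\bar{\bm\eta}$ are independent, with noise variance $3\sigma^2$. Use two of them in Algorithm~\ref{alg1}, with $\tau^2=3\sigma^2/n$. Let $\hat t$ minimize the residual sum of squares on the third, summed over fibers.

Write $e_t=\norm{\hat\tB_t-\tB}_\Sigma$. Comparing residuals gives $e_{\hat t}^2-e_t^2\le2\zeta(e_{\hat t}+e_t)$, where $\zeta$ is the largest absolute value of $|T|$ variables with law $N(0,3\sigma^2/n)$. Hence $e_{\hat t}\le e_t+2\zeta$, and
\[
\E e_{\hat t}^2\le2\min_{t\in T}\E e_t^2+C\sigma^2\log(2|T|)/n .
\]

\subsection{Computation}

The program in Algorithm~\ref{alg1} has one semidefinite constraint of order $p+1$. It is strictly feasible, and it is bounded because $0\le c_i\le1$. A feasible point within $\epsilon$ of the optimum can be found in time polynomial in the input length and $\log(1/\epsilon)$. Using such a point adds $2\epsilon$ to the bound of Theorem~\ref{thm1}.

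Algorithm~\ref{alg2} makes fewer than $p$ merges. Each pass needs at most $p$ runs of OMP and $p^2$ submodular minimizations, and each minimization takes polynomially many arithmetic operations and evaluations of $\phi_\tU$ \citep{schrijver}.

\section{Discussion}

For a fixed design, Theorem~\ref{thm2} shows that not knowing which variables matter costs only a logarithm and a function of one angle. Collinearity within the active set lowers the bound through $\df_t$, and collinearity within the inactive set does no harm. The two savings that motivate sparse PLS can therefore be obtained together in polynomial time.

The guarantees concern prediction. We do not claim support recovery, and the garrote estimate need not be exactly sparse. We also make no use of low rank in the response modes, so our tensor bound is multiplicative in $s_2$ and $s_3$, whereas that of \cite{park} is additive. The tuning constants come from the proofs, and we report no numerical experiments.

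The main open question concerns unknown covariance with $n\ll p$. If only $\rho_1$ is bounded, $\Delta_0$ can be exponential in $s$. Theorem~\ref{thm3} then needs a sample size that is logarithmic in $p$ but exponential in $s$, and we do not know whether a polynomial suffices. We also do not know the best dependence on $1-\rho_1^2$ that efficient methods can achieve in Theorem~\ref{thm2}.

\appendix
\section{Supplementary material: proofs}

\subsection{Canonical correlations}

\begin{lem}\label{lem:schur}
Let $\Omega\succ0$, let $\rho_j$ be the canonical correlations of $\tA$, and put $a=(1-\rho_1^2)^{-1}$.
\begin{enumerate}
\item[(i)] $(\Omega_{\tA\tA})^{-1}\preceq(\Omega^{-1})_{\tA\tA}\preceq a(\Omega_{\tA\tA})^{-1}$, and $\tr\{\Omega_{\tA\tA}(\Omega^{-1})_{\tA\tA}\}=\sum_j(1-\rho_j^2)^{-1}$.
\item[(ii)] $\norm{P_\tA\bm v}_\Omega^2\le a\norm{\bm v}_\Omega^2$ for all $\bm v$, and $a$ is the best constant if $\tA\neq\emptyset$.
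\item[(iii)] $\det\Omega_{\tA\tA}\det\Omega_{\tA^c\tA^c}/\det\Omega=\prod_j(1-\rho_j^2)^{-1}\ge a$.
\end{enumerate}
\end{lem}

\begin{proof}
With $R$ as in \eqref{eq:R}, the Schur complement of $\Omega_{\tA^c\tA^c}$ is $\Omega_{\tA|\tA^c}=\Omega_{\tA\tA}^{1/2}(I-RR^T)\Omega_{\tA\tA}^{1/2}$. Its inverse is $(\Omega^{-1})_{\tA\tA}$, which gives (i). Its quadratic form at $\bm v_\tA$ is the minimum of $\norm{\bm v}_\Omega^2$ over $\bm v_{\tA^c}$, which gives (ii). Its determinant is $\det\Omega/\det\Omega_{\tA^c\tA^c}$, which gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

We use the following bound \citep[Theorem 4.1]{tropp}. If $A_k$ are fixed symmetric $p\times p$ matrices with $\sum_kA_k^2\preceq\nu I$, and $\gamma_k$ are i.i.d.\ $N(0,1)$, then
\begin{equation}\label{eq:tropp}
\mathbb P\Big\{\lambda_{\max}\Big(\sum_k\gamma_kA_k\Big)\ge1\Big\}\le p\,e^{-1/(2\nu)}.
\end{equation}
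Fix $\tA$, and write
\[
\bm e=\bm 1_\tA,\quad V=\norm{\bm e}_\Lambda^2=V_t(\tA),\quad \ell_0=\ell(P_\tA\bm u),\quad \bm\xi=\bm g_2-\Sigma\bbeta,\quad \bm w=U\bm\xi .
\]
Given the data, let $\bm z\sim N(\hat{\bm c},\hat W-\hat{\bm c}\hat{\bm c}^T)$, and let $\pE$ denote expectation over $\bm z$ alone. Put $\bm h=\bm z-\bm e$ and $\tilde\ell=\pE\,\ell(U\bm z)$. Convexity gives $\ell(\hbeta)\le\tilde\ell$.

\smallskip\noindent\textbf{Step 1.}
The objective at $(\hat{\bm c},\hat W)$ equals $\tilde\ell+\lambda\pE\norm{\bm z}_\Lambda^2-2\pE\,\bm w^T\bm z-\norm{\bbeta}_\Sigma^2$. Comparing it with the feasible point $(\bm e,\bm e\bm e^T)$ yields
\begin{equation}\label{eq:basic}
\tilde\ell+\lambda\pE\norm{\bm z}_\Lambda^2\le\ell_0+\lambda V+2\pE\,\bm w^T\bm h .
\end{equation}
We have $\pE z_i^2=\pE z_i$ and $e_i^2=e_i$, so $\pE h_i=\pE(z_i^2-e_i^2)=\pE(h_i^2+2e_ih_i)$. Therefore
\begin{equation}\label{eq:quad}
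\pE\,\bm w^T\bm h=\pE\,\bm h^T\diag(\bm w)\bm h+2\,\pE\,(P_\tA\bm\xi)^TU\bm h .
\end{equation}

\noindent\textbf{Step 2.}
Let $M=H/16+\lambda\Lambda/4$. This matrix is positive definite, since $\Lambda\succeq\lambda_{\min}(\Sigma_t^{-1})\,\Sigma\odot I$. The relation $U\Sigma_tU\preceq16M$ says that $M^{-1/2}U\Sigma_t^{1/2}$ has operator norm at most $4$. The same holds for its transpose, so
\[
UM^{-1}U\preceq16\,\Sigma_t^{-1}.
\]
Write $\bm\xi=\sum_k\gamma_k\bm q_k$, where $Q=\sum_k\bm q_k\bm q_k^T\preceq\tau^2\Sigma$. Then $M^{-1/2}\diag(\bm w)M^{-1/2}=\sum_k\gamma_kA_k$ for the symmetric matrices $A_k=M^{-1/2}\diag(\bm q_k)UM^{-1/2}$. Since diagonal matrices commute and $\diag(\bm q)N\diag(\bm q)=(\bm q\bm q^T)\odot N$,
\[
\sum_kA_k^2=M^{-1/2}\{Q\odot(UM^{-1}U)\}M^{-1/2}
\preceq16\tau^2M^{-1/2}\Lambda M^{-1/2}\preceq\frac{64\tau^2}{\lambda}I=\frac{I}{8L}.
\]
By \eqref{eq:tropp}, the event $\mathcal E=\{\diag(\bm w)\preceq M\}$ fails with probability at most $pe^{-4L}$.

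\smallskip\noindent\textbf{Step 3.}
The triangle inequality gives
\begin{equation}\label{eq:tri}
\pE\norm{\bm h}_H^2\le2\tilde\ell+2\ell_0,\qquad
\pE\norm{\bm h}_\Lambda^2\le2\pE\norm{\bm z}_\Lambda^2+2V .
\end{equation}
Let $\zeta=\norm{P_\tA\bm\xi}_{\Sigma_t^{-1}}$, so that $\E\zeta^2\le\tau^2V$. By Cauchy--Schwarz,
\[
4(P_\tA\bm\xi)^TU\bm h\le4\zeta\norm{\bm h}_H\le\tfrac18\norm{\bm h}_H^2+32\zeta^2 .
\]
On $\mathcal E$, \eqref{eq:quad} and \eqref{eq:tri} then give
\begin{align*}
2\pE\,\bm w^T\bm h&\le\tfrac14\pE\norm{\bm h}_H^2+\tfrac\lambda2\pE\norm{\bm h}_\Lambda^2+32\zeta^2\\
&\le\tfrac12(\tilde\ell+\ell_0)+\lambda\pE\norm{\bm z}_\Lambda^2+\lambda V+32\zeta^2 .
\end{align*}
Substituting in \eqref{eq:basic}, we obtain $\tilde\ell\le3\ell_0+4\lambda V+64\zeta^2$ on $\mathcal E$.

Off $\mathcal E$, put $\zeta_0=\norm{\bm\xi}_{\Sigma_t^{-1}}$ and use $2\bm w^T\bm h\le\norm{\bm h}_H^2/4+4\zeta_0^2$. Then \eqref{eq:basic} and \eqref{eq:tri} give $\tilde\ell\le3\ell_0+2\lambda V+8\zeta_0^2$. Since $\E\zeta_0^4\le3(\E\zeta_0^2)^2\le3\tau^4p^2$,
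\[
8\,\E\big(\zeta_0^2\,1_{\mathcal E^c}\big)\le8\sqrt3\,\tau^2p^{3/2}e^{-2L}\le4\tau^2/m .
\]
Altogether, $\E\tilde\ell\le3\ell_0+(2048L+64)\tau^2V+4\tau^2/m$. \qed

\subsection{Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor1}}

Suppose first that $\bm g_1$ and $\bm g_2$ are independent Gaussian vectors with mean $\Sigma\bbeta$ and covariances at most $\tau^2\Sigma$. Write $P=P_\tA$, $a=a_t(\tA)$ and $V=V_t(\tA)$.

The pilot has mean $\bbeta_t=\Sigma_t^{-1}\Sigma\bbeta$, which minimizes $\ell$. Hence $\ell(\bm b)=\ell(\bbeta_t)+\norm{\bm b-\bbeta_t}_{\Sigma_t}^2$. Since $P\bm b=\bm b$, Lemma~\ref{lem:schur}(ii) gives
\[
\ell(P\bbeta_t)^{1/2}\le\ell(\bm b)^{1/2}+\norm{P(\bbeta_t-\bm b)}_{\Sigma_t}\le(1+\sqrt a)\,\ell(\bm b)^{1/2}.
\]
The pilot has covariance at most $\tau^2N$, where $N=\Sigma_t^{-1}\Sigma\Sigma_t^{-1}$ satisfies $N\preceq\Sigma_t^{-1}$ and $tN\preceq I-t\Sigma_t^{-1}$. By Lemma~\ref{lem:schur}(i) and \eqref{eq:V},
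\[
\tr(P\Sigma_tPN)\le V+|\tA|-t\tr\{(\Sigma_t^{-1})_{\tA\tA}\}\le V+\df_t(\tA)\le2V .
\]
Thus $\E\,\ell(P\bm u)\le\ell(P\bbeta_t)+2\tau^2V\le4a\,\ell(\bm b)+2\tau^2V$. Applying Theorem~\ref{thm1} conditionally on $\bm g_1$ yields
\begin{equation}\label{eq:master}
\E\norm{\hbeta-\bbeta}_\Sigma^2\le12a\,\ell(\bm b)+C\tau^2(LV+1/m).
\end{equation}

For a fixed design, $\bm y+\bm\eta$ and $\bm y-\bm\eta$ are independent $N(X\bbeta,2\sigma^2I)$ vectors. So \eqref{eq:master} holds with $\tau^2=2\sigma^2/n$, which proves (i).

For a Gaussian design, condition on $\bm y$. The rows of $X$ are then independent and Gaussian, with means $y_i\Sigma\bbeta/v$ and covariance $\Sigma-\Sigma\bbeta\bbeta^T\Sigma/v\preceq\Sigma$. Put $\kappa=\hat v/v$. Then $\bm g_1$ and $\bm g_2$ are independent and Gaussian, with mean $\Sigma(\kappa\bbeta)$ and covariances at most $\hat v^2\Sigma/\norm{\bm y_r}_2^2\preceq\tau^2\Sigma$. We apply \eqref{eq:master} with target $\kappa\bbeta$ and comparator $\kappa\bm b$:
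\[
\E\big(\norm{\hbeta-\kappa\bbeta}_\Sigma^2\mid\bm y\big)\le12a\kappa^2\ell(\bm b)+\frac{C\kappa v}{n}(LV+1/m).
\]
The variable $\kappa$ is the minimum of two variables with law $\chi^2_{n/2}/(n/2)$. Hence $\E\kappa\le1$, $\E\kappa^2\le3$ and $\E(\kappa-1)^2\le8/n$. The triangle inequality now proves (ii).

For Corollary~\ref{cor1}(a), note that
\[
\E\norm{P\hbeta_{OLS}-\bbeta}_\Sigma^2=\norm{P\bbeta-\bbeta}_\Sigma^2+\sigma^2V_0(\tA)/n .
\]
The quantity $\E\,\ell(P\bm u)$ is the same expression with $2\sigma^2$ in place of $\sigma^2$, so Theorem~\ref{thm1} and Lemma~\ref{lem:schur}(i) give both claims. For (b), take $\bm b=\bbeta$ in Theorem~\ref{thm2}(i), and use $\df_t(\tA)\le\sum_j\min(1,j^{-2\alpha}/t)\le C_\alpha t^{-1/(2\alpha)}$. For (c), sum Theorem~\ref{thm2}(i) over fibers with $\bm b=\bbeta$, taking $\tA=\tA_1$ for nonzero fibers and $\tA=\emptyset$ for the others. \qed

\subsection{Proof of Theorem~\ref{thm3}}

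We use three published results.
\begin{enumerate}
\item[(F1)] The singular values of an $n_0\times q$ standard Gaussian matrix, $q\le n_0$, are within $\sqrt q+x$ of $\sqrt{n_0}$ with probability at least $1-2e^{-x^2/2}$ \citep{ds}.
\item[(F2)] In a Hilbert space, let $\bm r$ be the residual of a target $\bm f$ after $J$ steps of OMP over unit vectors $\bm\psi_l$. For all coefficients $\bm\theta$, $\norm{\bm r}^2\le\norm{\bm f-\sum_l\theta_l\bm\psi_l}^2+4\norm{\bm\theta}_1^2/J$ \citep[Theorem 2.3]{bcdd}.
\item[(F3)] Let $Z$ have $n_0$ i.i.d.\ $N(0,\Gamma)$ rows and at most $p$ columns. With probability at least $1-Ce^{-n_0/C}$, every $\bm h$ satisfies
\[
\norm{Z\bm h}_2/\sqrt{n_0}\ge\tfrac14\norm{\bm h}_\Gamma-9\big(\max_j\Gamma_{jj}\log p/n_0\big)^{1/2}\norm{\bm h}_1
\]
\citep[Theorem 1]{rwy10}.
\end{enumerate}

Let $\Omega=\Sigma_t$, $q=(J+1)s\le Cs^5\Delta^2$ and $\epsilon=1/(3s)$. The rows of $\tilde X_1$ are i.i.d.\ $N(0,\Omega)$, and $n\ge C\epsilon^{-2}qL_\delta$. By (F1) and a union bound, with probability at least $1-\delta/4$,
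\begin{equation}\label{eq:conc}
(1-\epsilon)\Omega_{\tU\tU}\preceq\hat\Omega_{\tU\tU}\preceq(1+\epsilon)\Omega_{\tU\tU}\qquad\text{for all }|\tU|\le q .
\end{equation}
This covers every set $\tU$ that the algorithm forms. We condition on $\tilde X_1$ and assume \eqref{eq:conc}.

\smallskip\noindent\textbf{Step 1.}
Let $|\tU|\le q$ and $\tS=\tU\cap\tA$. Schur complements are monotone in the order $\preceq$, so
\begin{equation}\label{eq:cut}
e^{\phi_\tU(\tS)}=\frac{\det\hat\Omega_{\tS\tS}}{\det\hat\Omega_{\tS|\tU\setminus\tS}}
\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^s\frac{\det\Omega_{\tS\tS}}{\det\Omega_{\tS|\tU\setminus\tS}}\le3\Delta=D .
\end{equation}
For the last inequality, the first factor is at most $e$. The second is $\exp\{2I(\bm x_\tS;\bm x_{\tU\setminus\tS})\}$ for $\bm x\sim N(0,\Omega)$. It is at most $\Delta_t(\tA)$, because deleting variables cannot increase mutual information.

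We claim that every group lies in $\tA$ or in $\tA^c$. This holds initially. Suppose it holds at some pass, and that $\tG$ and $i$ lie on opposite sides. One of $\tU\cap\tA$ and $\tU\setminus\tA$ contains $i$ and avoids $\tG$. By \eqref{eq:cut} and symmetry, the algorithm does not merge them. This proves the claim. In particular, no group inside $\tA$ is ever discarded.

\smallskip\noindent\textbf{Step 2.}
Consider the final pass. Take an atom $\bm\psi$ of a group $\tG\subset\tA$, with set $\tU$ and OMP residual $\bm r$. No merge occurs, so $\tU\setminus\tG$ is a union of sets $\tS$ with $\phi_\tU(\tS)\le\log D$. Choose such a cover with the smallest total size. Symmetry and submodularity give
\[
\phi_\tU(\tS)+\phi_\tU(\tS')=\phi_\tU(\tS)+\phi_\tU(\tU\setminus\tS')\ge\phi_\tU(\tS\setminus\tS')+\phi_\tU(\tS'\setminus\tS).
\]
If two members $\tS,\tS'$ of the cover overlapped, we could replace $\tS$ by $\tS\setminus\tS'$ or $\tS'$ by $\tS'\setminus\tS$ and obtain a smaller cover. The cover is therefore a partition.

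At most $s-1$ of its parts meet $\tA$. Since $\bm r$ is supported in $\tU$,
\[
P_\tG\bm r=P_\tA\bm r-\sum_{\tS:\,\tS\cap\tA\ne\emptyset}P_\tS P_\tA\bm r .
\]
By Lemma~\ref{lem:schur}(ii)--(iii) applied to $\hat\Omega_{\tU\tU}$, and by \eqref{eq:cut}, each projection on the right has norm at most $\sqrt D$ on vectors supported in $\tU$. The left side is $\bm\psi$ minus a combination of the other atoms of $\tG$, which are orthogonal to $\bm\psi$. Hence
\begin{equation}\label{eq:res}
1\le\norm{P_\tG\bm r}_{\hat\Omega}\le sD\,\norm{\bm r}_{\hat\Omega}.
\end{equation}

Index the atoms by the variables of their groups. Let $\bm\theta\neq0$ be supported in $\tA$, scaled so that an entry of largest absolute value equals $1$, and let $\bm\psi$ be the corresponding atom. Then $\bm\psi-\Psi\bm\theta$ is a combination of other atoms whose coefficients have $\ell_1$ norm at most $s$. By \eqref{eq:res} and (F2),
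\[
\frac1{s^2D^2}\le\norm{\Psi\bm\theta}_{\hat\Omega}^2+\frac{4s^2}{J}\le\norm{\Psi\bm\theta}_{\hat\Omega}^2+\frac1{2s^2D^2}.
\]
Thus $\norm{\bm\theta}_\infty^2\le2s^2D^2\norm{\Psi\bm\theta}_{\hat\Omega}^2$ for all $\bm\theta$ supported in $\tA$.

For arbitrary $\bm\theta$, let $\bm\theta_\tA$ be its part supported in $\tA$. Step 1 shows that $\Psi\bm\theta_\tA=P_\tA\Psi\bm\theta$. Using \eqref{eq:conc}, Lemma~\ref{lem:schur} and $\Omega\preceq\omega\Sigma$, we obtain
\begin{equation}\label{eq:compat}
\norm{\bm\theta_\tA}_1^2\le24s^4\Delta^2\norm{P_\tA\Psi\bm\theta}_\Omega^2\le K\norm{\Psi\bm\theta}_\Sigma^2,\qquad K=24s^4\Delta^3\omega .
\end{equation}

\noindent\textbf{Step 3.}
The matrix $Z$ has $n_0=n/2$ i.i.d.\ rows with covariance $\Gamma=\Psi^T\Sigma\Psi$, and $\Gamma_{jj}\le3/2$ by \eqref{eq:conc}. Gaussian tail bounds and a union bound show that, outside an event of probability $3\delta/4$, the following all hold: (F3), the bound $4n_0$ on every squared column norm of $Z$, and $\norm{Z^T\bm\varepsilon}_\infty\le n_0\mu/2$ for the noise vector $\bm\varepsilon$ of every fiber.

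By Step 1, each coefficient fiber is $\bbeta=\Psi\bm\theta$ with $\bm\theta$ supported in $\tA$. Put $\bm h=\hat{\bm\theta}-\bm\theta$. Optimality of $\hat{\bm\theta}$ gives
\[
\norm{Z\bm h}_2^2/n_0\le\mu\norm{\bm h}_1+2\mu\big(\norm{\bm\theta}_1-\norm{\hat{\bm\theta}}_1\big)\le3\mu\norm{\bm h_\tA}_1-\mu\norm{\bm h_{\tA^c}}_1 .
\]
If $\bm\theta=0$, the first inequality forces $\bm h=0$. In general, the display and \eqref{eq:compat} give $\norm{\bm h}_1\le4\norm{\bm h_\tA}_1\le4\sqrt K\norm{\bm h}_\Gamma$. Since $n\ge CK\log p$, (F3) yields $\norm{Z\bm h}_2/\sqrt{n_0}\ge\norm{\bm h}_\Gamma/8$. Hence $\norm{\bm h}_\Gamma^2/64\le3\mu\sqrt K\norm{\bm h}_\Gamma$, and
\[
\norm{\hbeta-\bbeta}_\Sigma^2=\norm{\bm h}_\Gamma^2\le192^2\mu^2K\le C\sigma^2s^4\Delta^3\omega L_\delta/n .
\]
This completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem[Barron et al.(2008)]{bcdd} Barron, A., A. Cohen, W. Dahmen, and R. DeVore (2008). Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36, 64--94.
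\bibitem[Bickel et al.(2009)]{brt} Bickel, P., Y. Ritov, and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.
\bibitem[Breiman(1995)]{breiman} Breiman, L. (1995). Better subset regression using the nonnegative garrote. \emph{Technometrics} 37, 373--384.
\bibitem[Bristol(1966)]{bristol} Bristol, E. (1966). On a new measure of interaction for multivariable process control. \emph{IEEE Trans. Automat. Control} 11, 133--134.
\bibitem[Buhai et al.(2024)]{buhai} Buhai, R.-D., J. Ding, and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. In \emph{COLT}.
\bibitem[B\"uhlmann et al.(2013)]{buhlmann} B\"uhlmann, P., P. R\"utimann, S. van de Geer, and C.-H. Zhang (2013). Correlated variables in regression: clustering and sparse estimation. \emph{J. Statist. Plann. Inference} 143, 1835--1858.
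\bibitem[Chun and Kele\c{s}(2010)]{chun} Chun, H. and S. Kele\c{s} (2010). Sparse partial least squares regression for simultaneous dimension reduction and variable selection. \emph{J. R. Stat. Soc. B} 72, 3--25.
\bibitem[Cifuentes and Li(2026)]{cifuentes} Cifuentes, D. and Z. Li (2026). Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215.
\bibitem[Davidson and Szarek(2001)]{ds} Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366.
\bibitem[Donoho and Johnstone(1994)]{dj} Donoho, D. and I. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.
\bibitem[Foster and George(1994)]{foster} Foster, D. and E. George (1994). The risk inflation criterion for multiple regression. \emph{Ann. Statist.} 22, 1947--1975.
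\bibitem[Fox and Monette(1992)]{fox} Fox, J. and G. Monette (1992). Generalized collinearity diagnostics. \emph{J. Amer. Statist. Assoc.} 87, 178--183.
\bibitem[Grave et al.(2011)]{grave} Grave, E., G. Obozinski, and F. Bach (2011). Trace Lasso: a trace norm regularization for correlated designs. In \emph{NeurIPS}.
\bibitem[Kelner et al.(2021)]{kkmr21} Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
\bibitem[Kelner et al.(2023)]{kkmr23} Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.
\bibitem[Kelner et al.(2024)]{kkmr24} Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
\bibitem[Koltchinskii and Yuan(2010)]{ky} Koltchinskii, V. and M. Yuan (2010). Sparsity in multiple kernel learning. \emph{Ann. Statist.} 38, 3660--3695.
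\bibitem[Lin et al.(2026)]{lin} Lin, H., V. Mirrokni, and D. Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
\bibitem[Mazumder et al.(2017)]{mazumder} Mazumder, R., P. Radchenko, and A. Dedieu (2017). Subset selection with shrinkage: sparse linear modeling when the SNR is low. arXiv:1708.03288.
\bibitem[Narasimhan and Bilmes(2004)]{nb} Narasimhan, M. and J. Bilmes (2004). PAC-learning bounded tree-width graphical models. In \emph{UAI}.
\bibitem[Park and Kele\c{s}(2023)]{park} Park, K. and S. Kele\c{s} (2023). Sparse higher order partial least squares for simultaneous variable selection, dimension reduction, and tensor denoising. arXiv:2310.09428.
\bibitem[Rasines and Young(2023)]{rasines} Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.
\bibitem[Raskutti et al.(2010)]{rwy10} Raskutti, G., M. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11, 2241--2259.
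\bibitem[Raskutti et al.(2011)]{rwy11} Raskutti, G., M. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.
\bibitem[Schrijver(2000)]{schrijver} Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{J. Combin. Theory Ser. B} 80, 346--355.
\bibitem[Shor(1987)]{shor} Shor, N. (1987). Quadratic optimization problems. \emph{Soviet J. Comput. Systems Sci.} 25, 1--11.
\bibitem[Tropp(2012)]{tropp} Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem[Yuan and Lin(2007)]{yuanlin} Yuan, M. and Y. Lin (2007). On the non-negative garrotte estimator. \emph{J. R. Stat. Soc. B} 69, 143--161.
\bibitem[Zhang et al.(2014)]{zwj14} Zhang, Y., M. Wainwright, and M. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In \emph{COLT}.
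\bibitem[Zhang et al.(2017)]{zwj17} Zhang, Y., M. Wainwright, and M. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11, 752--799.
\end{thebibliography}

\end{document}
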